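# The Exact Load Region of Master-Aided Coded Computing with Symmetric Reduce Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MapReduce on a broadcast network with $K$ edge nodes and any number of Master nodes, each Master having its own storage limit and link speed. Files are placed uncoded, the output functions are spread evenly over all $s$-subsets of the edge nodes, and each edge node must recover the intermediate values of its functions. For every $s$ and every computation load, we determine the exact region formed by the total load of the edge nodes and the individual loads of the Master nodes. The converse covers nonlinear, fully interactive protocols, while the region is attained by a linear scheme without interaction. This gives the minimum sequential and parallel communication times.

For one Master node and equal link speeds, Chen and Wu stated a formula for the minimum parallel time. We show that it can be beaten: in a system with three edge nodes, the minimum is $1/3$ and their formula gives $5/14$. For positive integer computation loads, we identify exactly when their formula, with its integrality constraints removed, is optimal. The main tool is a weighted lower bound valid for every uncoded placement and every Reduce assignment.

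**Index Terms:** Coded distributed computing, MapReduce, load region, interactive communication.

## I. Introduction

In a MapReduce task [1] executed at the edge of a network, much of the running time can be spent exchanging intermediate values. Mapping each file at several nodes gives the receivers side information, which coded multicasting can use to shorten this exchange.

In [2], Li *et al.* introduced coded distributed computing (CDC) and found the minimum total load when the output functions are spread evenly over the $s$-subsets of nodes. In [3], Yu *et al.* added helpers, which map and transmit but do not reduce. They also proved a general converse: the total load is at least the sum of $d/(j+d-1)$ over all intermediate values, where $j$ nodes have the value and $d$ other nodes need it. The same bound was obtained independently in [4]. It is stated for non-interactive schemes, and it does not say how the load can be divided among the senders.

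The master-aided system was formulated by Chen and Wu [5], and related work appeared in [6], [7]. In [5], a single Master node maps part of the files and transmits either in turn with the edge nodes or simultaneously with them. The files are divided into two subsystems, one served by the edge nodes and the other by the Master. This division is stated to be optimal for both implementations. However, the parallel converse is deduced from the total-load bound of [3], on the ground that moving traffic from the Master to the edge nodes raises the total. That argument does not exclude a decrease in the larger of the two loads. All our comparisons refer to the arXiv paper [5]; we have not checked the text of the later journal paper [6].

Two neighboring problems also distinguish between senders. In [8], a server with the full library transmits in parallel with cache-aided users, and the optimal delay is found within a constant factor. In [9], weighted transmission costs are minimized for data exchange with helpers, in the case where every user wants all the data.

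In this paper, we determine the whole load region under uncoded placement and the symmetric Reduce assignment of [2], [5]. As in [5], the edge nodes share one link, so their loads are added. Our contributions are as follows.

- We prove a lower bound on every positively weighted sum of the edge load and the Master loads. It holds for any Reduce assignment and any number of rounds of interaction (Theorem 2).
- For the symmetric assignment, we match this bound for any number of Master nodes with arbitrary storage limits (Theorem 1). The scheme uses the codes of [2] and [5], but divides the intermediate values of each file between them.
- For one Master node and computation load at least one, we give a closed form for the parallel time when the Master's storage is large enough. Otherwise, we prove that dividing whole files is optimal (Theorem 3). For equal link speeds and positive integer computation loads, this decides exactly when the division in [5] is suboptimal (Corollary 2).

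The converse borrows three ideas. Averaging over orders of the receivers comes from coded caching [10], [11]. Bounding a node's transmissions by what the transcript reveals about its input is standard for interactive protocols; see, e.g., [12]. Sorting by weight and summing over nested sets is the device behind Edmonds' greedy algorithm [13]. The new step is to sort the intermediate values by their delivery price. One family of information terms then controls all the nested subproblems, and these terms can be eliminated from the final sum.

## II. Problem Formulation

Write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The system has $K\ge2$ edge nodes, $M$ Master nodes, $N$ files and $Q$ output functions. Function $q$ is computed from the $T$-bit intermediate values $v_{q,1},\dots,v_{q,N}$, where $v_{q,n}$ is obtained by mapping file $n$. Only edge nodes compute output functions.

*1) Map phase.* Each node maps a subset of the files and obtains all $Q$ intermediate values of each of them. Master node $m$ maps at most $\mu_mN$ files, where $\mu_m\in[0,1]$. Every file is mapped by some node.

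**Definition 1** (Computation Load). If edge node $k$ maps the set of files $\mathcal N_k$, the computation load is $r=\sum_{k=1}^K|\mathcal N_k|/N$.

We assume $0\le r\le K$ and $r+\sum_m\mu_m\ge1$, so that all files can be mapped.

*2) Shuffle phase.* There are finitely many slots, each with a prescribed sender. In slot $\tau$, the sender broadcasts a binary string $X_\tau$ to all edge and Master nodes. This string is a function of the sender's intermediate values and of $X^{\tau-1}=(X_1,\dots,X_{\tau-1})$.

For each history, the possible strings form a prefix-free set. The set may consist of the empty string alone, so adaptive speaking orders are included. Simultaneous transmissions are included by listing them in any order. A scheme is *non-interactive* if every string depends only on its sender's intermediate values.

**Definition 2** (Communication Loads). Let $l_{\rm E}$ be the total number of bits sent by the edge nodes, and $l_m$ the number sent by Master node $m$, both averaged over independent uniform intermediate values. The loads are
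$$R_{\rm E}=\frac{l_{\rm E}}{QNT},\qquad R_m=\frac{l_m}{QNT}.$$

Our scheme uses fixed lengths, so the results also hold for worst-case lengths.

**Definition 3** (Communication Time). Let the edge link have speed $1$, and let the link of Master node $m$ have speed $C_m>0$. The sequential and parallel times are
$$L_{\rm S}=R_{\rm E}+\sum_{m=1}^M\frac{R_m}{C_m},\qquad L_{\rm P}=\max\Big\{R_{\rm E},\frac{R_1}{C_1},\dots,\frac{R_M}{C_M}\Big\}.$$

*3) Reduce phase.* Function $q$ is assigned to a set $\mathcal Q_q\subseteq[K]$. Every node in $\mathcal Q_q$ must recover $v_{q,1},\dots,v_{q,N}$ from the transcript and its own values, for every realization of the $QNT$ bits. Except in Theorem 2, the assignment is *symmetric*: for a given $s\in[K]$, each $s$-subset of $[K]$ equals $\mathcal Q_q$ for exactly $Q/\binom Ks$ functions.

**Definition 4** (Load Region). The region $\mathcal R^*$ consists of the vectors $(R_{\rm E},R_1,\dots,R_M)$ with the following property. For every $\epsilon>0$ and all large $N$, some scheme has computation load within $\epsilon$ of $r$ and loads exceeding the given vector by at most $\epsilon$ in each coordinate. The minimum times over $\mathcal R^*$ are denoted by $L^*_{\rm S}$ and $L^*_{\rm P}$.

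The model of [5] is the non-interactive case with $M=1$, $C_1=1$ and Master storage $M_0=\mu_1N$.

## III. Main Results

The *level* of an intermediate value is the number of edge nodes that have it or need it. For $0\le j\le K$ and $\ell\in[K]$, let
$$b_{j,\ell}=\frac{\binom K\ell\binom{\ell-1}{j}\binom{j}{\ell-s}}{\binom Kj\binom Ks}=\frac{\ell-j}{\ell}\cdot\frac{\binom{K-j}{\ell-j}\binom{j}{\ell-s}}{\binom Ks},\tag{1}$$
where out-of-range binomial coefficients are zero. For a file mapped by $j$ edge nodes, the last fraction is the proportion of its values that have level $\ell$. Each such value is needed by $\ell-j$ nodes that lack it. We have $b_{j,\ell}>0$ exactly when
$$\max\{j+1,s\}\le\ell\le\min\{j+s,K\}.\tag{2}$$

Put $c_\ell=\ell/(\ell-1)$ for $\ell\ge2$. For $j\ge1$ and $\lambda>0$, let
$$L_1(j)=\sum_{\ell=2}^Kc_\ell b_{j,\ell},\qquad L_2(j)=\sum_{\ell=2}^Kb_{j,\ell},\qquad \Phi_\lambda(j)=\sum_{\ell=2}^K\min\{\lambda,c_\ell\}\,b_{j,\ell}.$$
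Also let $L_2(0)=b_{0,s}=1$ and $\Phi_\lambda(0)=\lambda$. The functions $L_1$ and $L_2$ are the two subsystem loads of [5]. Denote their lower convex envelopes, on $[1,K]$ and $[0,K]$ respectively, by $L_1^*$ and $L_2^*$.

An *allocation* is a pair of nonnegative arrays $a=(a_{m,j})$ and $y=(y_{m,j,\ell})$, indexed by $0\le m\le M$, $0\le j\le K$ and $\ell\in[K]$, such that
$$a_{0,0}=0,\quad\sum_{m,j}a_{m,j}=1,\quad\sum_{m,j}j\,a_{m,j}=r,\quad\sum_ja_{m,j}\le\mu_m\ \ (m\in[M]),\tag{3}$$
$$y_{m,j,\ell}\le a_{m,j},\qquad y_{0,j,\ell}=0,\qquad y_{m,0,\ell}=a_{m,0}.\tag{4}$$
Here $a_{m,j}$ is the fraction of files mapped by $j$ edge nodes and by Master node $m$, where $m=0$ means no Master. Of these files, $y_{m,j,\ell}N$ have their level-$\ell$ values delivered by that Master.

**Theorem 1.** *Under uncoded placement and the symmetric Reduce assignment, $\mathcal R^*$ is the set of vectors that satisfy*
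$$R_{\rm E}\ge\sum_{m=0}^M\sum_{j=1}^K\sum_{\ell=2}^K(a_{m,j}-y_{m,j,\ell})\,c_\ell b_{j,\ell},\qquad R_m\ge\sum_{j=0}^K\sum_{\ell=1}^Ky_{m,j,\ell}\,b_{j,\ell}\quad(m\in[M])\tag{5}$$
*for some allocation $(a,y)$. The whole region is achieved by linear non-interactive schemes. In particular, $L^*_{\rm S}$ and $L^*_{\rm P}$ are values of linear programs with $O((M+1)K^2)$ variables.*

*Proof.* Section V gives the scheme. The converse follows from the next theorem, as shown in Appendix C. ∎

For an intermediate value $v$, let $\ell_v$ be its level, and let $d_v$ be the number of edge nodes that need it and lack it. Fix weights $\lambda_1,\dots,\lambda_M>0$. When $d_v\ge1$, define the *price* $\omega_v$ as the smallest of the following numbers:

- $\lambda_m$, for each Master node $m$ that has $v$;
- $c_{\ell_v}$, if some edge node has $v$.

**Theorem 2.** *For every uncoded placement, every Reduce assignment and every interactive scheme,*
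$$R_{\rm E}+\sum_{m=1}^M\lambda_mR_m\ \ge\ \frac1{QN}\sum_{v:\,d_v\ge1}\frac{d_v}{\ell_v}\,\omega_v.\tag{6}$$

*Proof.* See Appendix C. ∎

**Remark 1.** With $M=0$, (6) is the bound of [3], [4], extended to interactive protocols. With Master nodes present, it charges each value as if it were delivered by the cheapest type of sender that has it. Coding across levels, across storage patterns or across rounds cannot reduce this charge.

Now fix $a$, take equality in (5), and minimize $R_{\rm E}+\sum_m\lambda_mR_m$ over $y$. For $m\ge1$, it is optimal to take $y_{m,j,\ell}=a_{m,j}$ if $j=0$ or $\lambda_m\le c_\ell$, and $y_{m,j,\ell}=0$ otherwise. The minimum is
$$W_\lambda(a)=\sum_{j=1}^Ka_{0,j}L_1(j)+\sum_{m=1}^M\sum_{j=0}^Ka_{m,j}\Phi_{\lambda_m}(j).\tag{7}$$
Since $\Phi_\lambda=\lambda L_2$ for $\lambda\le c_K$, Theorem 1 gives the following.

**Corollary 1.** *In the setting of Theorem 1, $L^*_{\rm S}$ is the minimum of $W_\lambda(a)$ subject to (3), with $\lambda_m=1/C_m$. For $M=1$ and $C_1=1$,*
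$$L^*_{\rm S}=\min\ \big[\alpha L_1^*(r_1)+(1-\alpha)L_2^*(r_2)\big],$$
*where the minimum is over real numbers satisfying*
$$1-\mu_1\le\alpha\le1,\quad1\le r_1\le K,\quad0\le r_2\le K,\quad\alpha r_1+(1-\alpha)r_2=r.\tag{8}$$

Thus the sequential formula of [5, Theorem 1], with real $r_1,r_2$, remains valid when interaction is allowed.

For the rest of this section, let $M=1$, $\mu=\mu_1$ and $C=C_1$. The best parallel time obtained by dividing whole files is
$$\bar L_{\rm P}=\min_{(8)}\ \max\big\{\alpha L_1^*(r_1),\ (1-\alpha)L_2^*(r_2)/C\big\}.\tag{9}$$

**Remark 2.** For $C=1$, (9) is the expression in [5, Theorem 2], except that $r_1,r_2$ are required to be integers there. Removing that requirement can only lower the expression. Hence every improvement over (9) is also an improvement over the formula of [5].

For $1\le r<K$, put $i=\lfloor r\rfloor$, $\theta=r-i$ and $\nu=\min\{\mu,1-\theta\}$. Define
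$$A=(1-\theta)L_1(i)+\theta L_1(i+1),\qquad B_\ell=\nu b_{i,\ell}+(\mu-\nu)b_{i+1,\ell},$$
$$G(\lambda)=A-\sum_{\ell=2}^KB_\ell\,(c_\ell-\lambda)^+.$$

**Theorem 3.** *In the setting of Theorem 1, let $M=1$ and $1\le r<K$.*

*(a) For every $\lambda\ge K/(K-1)$, the minimum of $R_{\rm E}+\lambda R_1$ over $\mathcal R^*$ is $G(\lambda)$.*

*(b) If $\sum_{\ell=2}^K(c_\ell+1/C)B_\ell\ge A$, then*
$$L^*_{\rm P}=\max_{t\in\{2,\dots,K\}}\frac{G(c_t)}{1+Cc_t}.\tag{10}$$

*(c) If $\sum_{\ell=2}^K(c_\ell+1/C)B_\ell\le A$, then $L^*_{\rm P}=\bar L_{\rm P}$.*

*Proof.* See Appendix A. ∎

**Remark 3.** In cases (a) and (b), an optimal scheme maps every file at $\lfloor r\rfloor$ or $\lceil r\rceil$ edge nodes. The Master stores the least replicated files and delivers their values in increasing order of level, up to a threshold.

**Corollary 2.** *In the setting of Theorem 1, let $M=1$ and $C=1$.*

*(a) If $s\in\{1,K\}$, then $L^*_{\rm P}=\bar L_{\rm P}$ for all $r$ and $\mu$.*

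*(b) If $r\in[K-1]$ is an integer, then $L^*_{\rm P}<\bar L_{\rm P}$ if and only if*
$$2\le s\le K-1,\qquad r\le K-2,\qquad\mu>\mu^\circ:=\frac{L_1(r)}{L_1(r)+L_2(r)}.$$

*Proof.* See Appendix B. ∎

## IV. Illustrative Examples

Take $K=Q=3$, $s=2$, $r=1$ and one Master node with $C=1$. Function $q$ is assigned to the two edge nodes other than node $q$. Then $b_{1,2}=1/3$ and $b_{1,3}=2/9$, so $L_1(1)=1$, $L_2(1)=5/9$ and $\mu^\circ=9/14$. By (16) in Appendix B, $\bar L_{\rm P}=5/14$ for every $\mu\ge9/14$.

**Example 1** ($\mu=1$, $N=3$). Edge node $k$ maps file $k$, and the Master maps all three files. The value $v_{k,k}$ is needed by both other edge nodes, so it has level 3. The remaining six values have level 2.

Edge node $k$ broadcasts $v_{k,k}$ uncoded. At the same time, the Master broadcasts
$$v_{1,2}\oplus v_{1,3},\qquad v_{2,1}\oplus v_{2,3},\qquad v_{3,1}\oplus v_{3,2}.$$
Node 1 receives $v_{2,2}$ and $v_{3,3}$ directly. It knows $v_{2,1}$ and $v_{3,1}$, so it also decodes $v_{2,3}$ and $v_{3,2}$. The other nodes decode symmetrically.

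Both loads equal $3/9$, so the parallel time is $1/3<5/14$. This is optimal, because Theorem 3(a) with $\lambda=2$ gives $R_{\rm E}+2R_1\ge1$. The total-load bound $R_{\rm E}+R_1\ge5/9$ would give only $L_{\rm P}\ge5/18$.

**Example 2** ($9/14\le\mu\le1$, $N$ large). Now $G(2)=1$ and $G(3/2)=1-\mu/6$. By (10),
$$L^*_{\rm P}=\max\Big\{\frac13,\ \frac25\Big(1-\frac\mu6\Big)\Big\}=\frac{6-\mu}{15}.$$
When whole files are divided, Master storage beyond $9N/14$ files is useless. The true minimum keeps decreasing until the Master maps every file. The extra storage lets the Master replace level-3 transmissions, where each of its bits saves $3/2$ edge bits, by level-2 transmissions, where each saves two.

## V. General Achievable Scheme

Fix an allocation $(a,y)$. For every $m,j$ and every $j$-subset $\mathcal T\subseteq[K]$, form a batch of $\lfloor a_{m,j}N/\binom Kj\rfloor$ files, all batches being disjoint. The batch is mapped by the edge nodes in $\mathcal T$ and, if $m\ge1$, by Master node $m$. The $O(1)$ remaining files are mapped by all edge nodes. By (3), the storage limits hold and the computation load tends to $r$.

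Each triple $(m,j,\ell)$ with $b_{j,\ell}>0$ is handled separately. In every batch of type $(m,j)$, the level-$\ell$ values of the first $\lfloor y_{m,j,\ell}N/\binom Kj\rfloor$ files go to Subsystem 2. The other level-$\ell$ values go to Subsystem 1. By (4), Subsystem 1 only receives values with $j\ge1$, and Subsystem 2 only receives values with $m\ge1$.

Consider either subsystem, and suppose that it handles $\eta$ files per batch. For $\mathcal T\subset\mathcal S\subseteq[K]$ with $|\mathcal T|=j$ and $|\mathcal S|=\ell$, form a block $U_{\mathcal S,\mathcal T}$. It consists of the values $v_{q,n}$ for which $n$ is one of these files in batch $\mathcal T$ and $\mathcal T\cup\mathcal Q_q=\mathcal S$. The nodes in $\mathcal T$ have this block, and exactly the nodes in $\mathcal S\setminus\mathcal T$ must decode it. Its length is
$$\beta=\eta\,T\binom j{\ell-s}\frac{Q}{\binom Ks}.$$
We pad by $O(1)$ bits where needed for divisibility or field size. This does not affect the limiting loads.

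### A. Subsystem 1

We use the code of [2]. Split $U_{\mathcal S,\mathcal T}$ into $j$ equal segments, one for each node of $\mathcal T$, and view the segments as elements of a binary extension field. Node $k\in\mathcal S$ is responsible for $\binom{\ell-1}{j-1}$ segments. It broadcasts $\binom{\ell-2}{j-1}$ linear combinations of them, given by a Vandermonde matrix with distinct evaluation points.

Any other node of $\mathcal S$ lacks exactly $\binom{\ell-2}{j-1}$ of these segments. After subtracting the known ones, it solves an invertible Vandermonde system. Over all $\mathcal S$, the number of bits sent is
$$\binom K\ell\,\ell\binom{\ell-2}{j-1}\frac\beta j=\eta\binom KjQT\,c_\ell b_{j,\ell}.\tag{11}$$

### B. Subsystem 2

We use the code of [5], which for $s=1$ is the coded caching delivery of [14]. For each $\mathcal S$, Master node $m$ broadcasts $\binom{\ell-1}j$ Vandermonde combinations of the $\binom\ell j$ blocks $U_{\mathcal S,\mathcal T}$. Each node of $\mathcal S$ lacks exactly $\binom{\ell-1}j$ of them and therefore decodes. The number of bits sent is
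$$\binom K\ell\binom{\ell-1}j\beta=\eta\binom KjQT\,b_{j,\ell}.\tag{12}$$

### C. Overall Communication Loads

As $N\to\infty$, the ratio $\eta\binom Kj/N$ tends to $a_{m,j}-y_{m,j,\ell}$ in (11) and to $y_{m,j,\ell}$ in (12). Summing over the triples and dividing by $QNT$ gives the right sides of (5). This proves achievability in Theorem 1.

## VI. Conclusions and Future Direction

For uncoded placement and symmetric Reduce assignment, we determined the exact tradeoff between the total edge load and the loads of any number of storage-limited Master nodes. Interaction does not enlarge the region. Dividing whole files between a Master and the edge nodes can be strictly suboptimal in the parallel implementation, whereas dividing intermediate values by level attains the entire region.

Two questions are left open. The first is to find the region when every edge node has its own link speed. The second is to optimize the Reduce assignment as well, for instance over the designs in [15]. Theorem 2 applies to those assignments, but we do not claim that it is tight for them.

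## Appendix A: Choice of the Allocation for One Master Node

For a sequence $F$, write $\Delta F(j)=F(j)-F(j+1)$. The following lemma compares the gains from mapping a file at one more edge node.

**Lemma 1.** *The sequence $\Delta L_2$ is positive and nonincreasing, and $\Delta L_1(j+1)\le c_K\Delta L_2(j)$ for $0\le j\le K-2$. Moreover, for $\lambda\ge c_K$,*
$$\Delta\Phi_\lambda(0)\ge\Delta L_1(1)\ge\Delta\Phi_\lambda(1)\ge\dots\ge\Delta L_1(K-1)\ge\Delta\Phi_\lambda(K-1).\tag{13}$$

*Proof.* For a function $f$, let $F_f(j)=\sum_{\ell>j}\ell f(\ell)b_{j,\ell}$. By (1) and symmetry, this is the mean of $|\mathcal Q\setminus\mathcal T|\,f(|\mathcal Q\cup\mathcal T|)$ for a fixed $s$-set $\mathcal Q$ and a uniform $j$-set $\mathcal T$. Terms with $\mathcal Q\subseteq\mathcal T$ count as zero.

Fix $k_0\in\mathcal Q$ and order $[K]\setminus\{k_0\}$ uniformly at random. Let $\xi_j$ be the size of the union of $\mathcal Q$ with the first $j$ nodes. Each node of $\mathcal Q$ lies outside $\mathcal T$ with probability $(K-j)/K$. Hence $F_f(K)=0$ and
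$$F_f(j)=\frac sK(K-j)\,\mathbb E f(\xi_j),\qquad j\le K-1.$$
For $j\le K-2$, given $\xi_j=\ell$, we have $\xi_{j+1}=\ell+1$ with probability $(K-\ell)/(K-1-j)$, and $\xi_{j+1}=\ell$ otherwise. Also $\xi_{K-1}=K$. It follows that
$$\Delta F_f(j)=\frac sK\,\mathbb E\chi_f(\xi_j),\qquad\chi_f(\ell)=(K-\ell+1)f(\ell)-(K-\ell)f(\ell+1).\tag{14}$$

The functions $f_1(\ell)=1/(\ell-1)$ and $f_2(\ell)=1/\ell$ give $L_1$ and $L_2$. We use $f_1$ only for $j\ge1$, where $\xi_j\ge2$. The corresponding functions in (14) are
$$\chi_1(\ell)=\frac K{\ell(\ell-1)},\qquad\chi_2(\ell)=\frac{K+1}{\ell(\ell+1)}.$$
Since $\chi_2$ is positive and decreasing and $\xi_j$ is nondecreasing, the claim about $\Delta L_2$ follows.

For $\ell\ge2$, the transition probability above is at least $(K-\ell)/(K-1)$. Therefore
$$\mathbb E[\chi_1(\xi_{j+1})\mid\xi_j=\ell]\le\chi_1(\ell)\Big(1-\frac{K-\ell}{K-1}\cdot\frac2{\ell+1}\Big)=c_K\chi_2(\ell)\le\chi_1(\ell).\tag{15}$$
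The case $\ell=1$ occurs only for $s=1$ and $j=0$. There the conditional mean is $\chi_1(2)=K/2\le c_K\chi_2(1)$. Taking expectations gives $\Delta L_1(j+1)\le c_K\Delta L_2(j)$.

For $j\ge1$, we have $\Phi_\lambda(j)=F_f(j)$ with $f=\min\{f_1,\lambda f_2\}$. We claim that
$$c_K\chi_2(\ell)\le\chi_f(\ell)\le\chi_1(\ell),\qquad2\le\ell\le K.$$
For the lower bound, if $f(\ell)=f_1(\ell)$, then $\chi_f(\ell)\ge\chi_1(\ell)\ge c_K\chi_2(\ell)$. Otherwise $f(\ell)=\lambda f_2(\ell)$, and $\chi_f(\ell)\ge\lambda\chi_2(\ell)\ge c_K\chi_2(\ell)$.

For the upper bound, if $f(\ell+1)=f_1(\ell+1)$, then $\chi_f(\ell)\le\chi_1(\ell)$. Otherwise $f(\ell+1)=\lambda f_2(\ell+1)$ and $\lambda<(\ell+1)/\ell$, so
$$\chi_f(\ell)\le\lambda\chi_2(\ell)\le\frac{K+1}{\ell^2}\le\chi_1(\ell).$$

The claim, together with (14) and (15), gives every inequality in (13) except the first. The first follows from $\Phi_\lambda(1)\le\lambda L_2(1)$, which yields $\Delta\Phi_\lambda(0)\ge\lambda\Delta L_2(0)\ge\Delta L_1(1)$. ∎

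*Proof of Theorem 3(a).* By Theorem 1, we must minimize $W_\lambda(a)$ subject to (3). Let $a^*$ have the entries
$$a^*_{1,i}=\nu,\quad a^*_{1,i+1}=\mu-\nu,\quad a^*_{0,i}=1-\theta-\nu,\quad a^*_{0,i+1}=\theta-\mu+\nu,$$
and zeros elsewhere. It satisfies (3), and $W_\lambda(a^*)=G(\lambda)$.

For a real number $\delta$, put
$$\gamma_0=\min_{1\le j\le K}\big(L_1(j)+\delta j\big),\qquad\gamma_1=\min_{0\le j\le K}\big(\Phi_\lambda(j)+\delta j\big).$$
Since $\Phi_\lambda(j)\le L_1(j)$ for $j\ge1$, we have $\gamma_1\le\gamma_0$. Thus every $a$ satisfying (3) obeys
$$W_\lambda(a)+\delta r\ge(1-\mu)\gamma_0+\mu\gamma_1.$$
We choose $\delta$ using (13).

- If $\mu\le1-\theta$, take $\delta=\Delta L_1(i)$. Then $\gamma_0$ is attained at $i$ and $i+1$, and $\gamma_1$ at $i$. In this case $a^*_{1,i+1}=0$.
- If $\mu>1-\theta$, take $\delta=\Delta\Phi_\lambda(i)$. Then $\gamma_1$ is attained at $i$ and $i+1$, and $\gamma_0$ at $i+1$. In this case $a^*_{0,i}=0$.

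In both cases $a^*$ gives equality, so it is optimal. ∎

*Proof of Theorem 3(b).* For every $\lambda>0$, we have $(1+C\lambda)L_{\rm P}\ge R_{\rm E}+\lambda R_1$. Part (a) therefore gives the lower bound in (10).

For achievability, use $a^*$. Set $y_{1,j,\ell}=z_\ell a^*_{1,j}$ with $z_\ell\in[0,1]$, so that
$$R_1=\sum_{\ell=2}^Kz_\ell B_\ell,\qquad R_{\rm E}=A-\sum_{\ell=2}^Kz_\ell c_\ell B_\ell.$$
Starting from $z=0$, raise $z_2$ to $1$, then $z_3$, and so on. By hypothesis, $R_{\rm E}-R_1/C$ moves continuously from $A>0$ to a nonpositive value. It therefore vanishes while some $z_t$ is being raised. At that point $R_{\rm E}+c_tR_1=G(c_t)$, and hence $L_{\rm P}=G(c_t)/(1+Cc_t)$. ∎

*Proof of Theorem 3(c).* Call an allocation *file-wise* if $y_{1,j,\ell}=a_{1,j}$ for all $j,\ell$. The load pairs of these allocations,
$$\Big(\sum_{j\ge1}a_{0,j}L_1(j),\ \sum_{j\ge0}a_{1,j}L_2(j)\Big),$$
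form a compact convex set. By the definition of the convex envelopes, the least parallel time on this set is $\bar L_{\rm P}$. In particular, $L^*_{\rm P}\le\bar L_{\rm P}$.

Let $\bar g(\lambda)$ be the minimum of $R_{\rm E}+\lambda R_1$ on the same set. The minimax theorem gives
$$\bar L_{\rm P}=\sup_{\lambda>0}\frac{\bar g(\lambda)}{1+C\lambda}.$$
If $\lambda\le c_K$, then $\Phi_\lambda=\lambda L_2$. Thus $\bar g(\lambda)$ is also the minimum over $\mathcal R^*$, and the ratio is at most $L^*_{\rm P}$.

If $\lambda\ge c_K$, let $(x_{\rm E},x_1)$ be the load pair of the file-wise allocation with $a=a^*$. The hypothesis says that $x_{\rm E}\ge x_1/C$. Hence
$$\frac{\bar g(\lambda)}{1+C\lambda}\le\frac{x_{\rm E}+\lambda x_1}{1+C\lambda}\le\frac{x_{\rm E}+c_Kx_1}{1+Cc_K}=\frac{G(c_K)}{1+Cc_K}\le L^*_{\rm P}.$$
Taking the supremum gives $\bar L_{\rm P}\le L^*_{\rm P}$. ∎

## Appendix B: Comparison of $L^*_{\rm P}$ and $\bar L_{\rm P}$

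*Proof of Corollary 2(a).* If $s\in\{1,K\}$, then by (2) each $j<K$ has exactly one level $\ell$ with $b_{j,\ell}>0$. Given an allocation, move the mass $a_{1,j}-y_{1,j,\ell}$ from $a_{1,j}$ to $a_{0,j}$. This mass is zero for $j=0$, and files with $j=K$ cause no load. The new array therefore defines a file-wise allocation with the same loads. ∎

*Proof of Corollary 2(b).* We first show that, for integer $r\in[K-1]$ and $\mu\ge\mu^\circ$,
$$\bar L_{\rm P}=L^\circ:=\frac{L_1(r)L_2(r)}{L_1(r)+L_2(r)}.\tag{16}$$
The choice $r_1=r_2=r$ and $\alpha=1-\mu^\circ$ gives $\bar L_{\rm P}\le L^\circ$, as observed for $s=1$ in [5].

For the reverse inequality, let $\lambda^\circ=L_1(r)/L_2(r)$. This is the average of $c_\ell$ with weights $b_{r,\ell}$, so $\lambda^\circ\ge c_K$. We also have
$$L_1(r+1)\le\lambda^\circ L_2(r+1).$$
Indeed, both sides vanish if $r+1=K$. Otherwise, (1) shows that on the union of the two supports, $b_{r+1,\ell}/b_{r,\ell}$ is a positive constant times $(\ell-1-r)/(r+s+1-\ell)\in[0,\infty]$. This ratio increases with $\ell$ while $c_\ell$ decreases. So the average of $c_\ell$ with weights $b_{r+1,\ell}$ is at most $\lambda^\circ$.

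Put $\delta=\Delta L_1(r)$. The last inequality and Lemma 1 give
$$\lambda^\circ\Delta L_2(r)\le\delta\le\lambda^\circ\Delta L_2(r-1).$$
By Lemma 1, the sequences $L_1$ and $\lambda^\circ L_2$ are convex. Hence both are bounded below by the line $j\mapsto L_1(r)-\delta(j-r)$. Averaging over a file-wise allocation gives $R_{\rm E}+\lambda^\circ R_1\ge L_1(r)$. Thus $\bar L_{\rm P}\ge L_1(r)/(1+\lambda^\circ)=L^\circ$, which proves (16).

Now suppose that the three conditions in (b) hold. By (2), there are levels $\ell<\ell'$ with $b_{r,\ell},b_{r,\ell'}>0$. Take $a_{1,r}=\mu$ and $a_{0,r}=1-\mu$, and set $y_{1,r,\cdot}=\mu^\circ$ at every level. Both loads then equal $L^\circ$.

Choose $\rho$ with $1<\rho<c_\ell/c_{\ell'}$. Increase $y_{1,r,\ell}$ by $\epsilon/b_{r,\ell}$, and decrease $y_{1,r,\ell'}$ by $\rho\epsilon/b_{r,\ell'}$. Since $0<\mu^\circ<\mu$, this is allowed for small $\epsilon>0$. The Master load changes by $(1-\rho)\epsilon<0$, and the edge load by $(\rho c_{\ell'}-c_\ell)\epsilon<0$. Hence $L^*_{\rm P}<\bar L_{\rm P}$.

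Conversely, suppose that one of the conditions fails. If $s\in\{1,K\}$, part (a) gives equality. If $\mu\le\mu^\circ$, Theorem 3(c) gives equality. The remaining case is $r=K-1$ with $\mu>\mu^\circ$. Then only level $K$ has $b_{r,\ell}>0$, so $G(c_K)=L_1(r)$ and $\lambda^\circ=c_K$. Theorem 3(a) gives $L^*_{\rm P}\ge L_1(r)/(1+c_K)=\bar L_{\rm P}$. ∎

## Appendix C: Converse Proofs of Theorems 1 and 2

Fix a placement, a Reduce assignment, a scheme and positive weights $\lambda_m$. We use $v$ as an index for the intermediate values and write $V_v$ for their contents, taken independent and uniform on $T$ bits. For an index set $\mathcal U$, write $V_{\mathcal U}=(V_v:v\in\mathcal U)$. Let $X$ be the whole transcript, which is a function of the intermediate values.

Let $\mathcal Z_k$ index the values that edge node $k$ has after the Map phase. Let $\mathcal S_v$ be the set of edge nodes that have or need $v$, so that $|\mathcal S_v|=\ell_v$. Set $\omega_v=0$ when $d_v=0$.

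Fix a total order $\prec$ on the values in which $\omega_v$ is nondecreasing. Define
$$h_{v,k}=I\big(X;V_v\mid V_{\{u\in\mathcal Z_k:\,u\prec v\}}\big)\quad(v\in\mathcal Z_k),\qquad h_v=\sum_{k:\,v\in\mathcal Z_k}h_{v,k}.$$
For $x\ge0$, let
$$\mathcal U_x=\{v:\omega_v>x\}.$$
We bound $H(X\mid V_{\mathcal U_x^c})$ from both sides in terms of the same numbers $h_v$, and then integrate over $x$.

### A. The lower bound on the conditional entropy

**Lemma 2.** *For every $x\ge0$,*
$$H(X\mid V_{\mathcal U_x^c})\ge\sum_{v\in\mathcal U_x}\frac{d_vT+h_v}{\ell_v}.$$

*Proof.* By independence, for $v\notin\mathcal A$,
$$I(X;V_v\mid V_{\mathcal A})=T-H(V_v\mid X,V_{\mathcal A}).\tag{17}$$
This quantity cannot decrease when other values are added to $\mathcal A$.

Fix a permutation of the edge nodes, and assign each $v\in\mathcal U_x$ to the first node of $\mathcal S_v$. Start with $V_{\mathcal U_x^c}$ revealed, and visit the nodes in the order of the permutation. At node $k$, first reveal the values assigned to $k$ that it has, in the order $\prec$. Then reveal the other values assigned to $k$.

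Since $X$ is a function of the values, the chain rule gives
$$H(X\mid V_{\mathcal U_x^c})=\sum_{v\in\mathcal U_x}I(X;V_v\mid\text{all values revealed before }v).$$

Consider a value $v$ assigned to $k$. Every value in $\mathcal Z_k$ lies outside $\mathcal U_x$, is assigned to an earlier node, or is assigned to $k$. There are two cases.

- If $k$ has $v$, then every $u\in\mathcal Z_k$ with $u\prec v$ is revealed before $v$. By (17), the term for $v$ is at least $h_{v,k}$.
- If $k$ lacks $v$, then it needs $v$, and all of $\mathcal Z_k$ is revealed before $v$. Node $k$ decodes $V_v$ from $X$ and $V_{\mathcal Z_k}$, so the term equals $T$.

Under a uniform permutation, each node of $\mathcal S_v$ is first with probability $1/\ell_v$. Averaging proves the lemma. ∎

### B. The upper bound on the conditional entropy

**Lemma 3.** *For every $x\ge0$,*
$$H(X\mid V_{\mathcal U_x^c})\le\sum_{m:\,\lambda_m>x}l_m+\min\Big\{l_{\rm E},\ \sum_{v\in\mathcal U_x}h_v\Big\}.$$

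*Proof.* Write the left side as $\sum_\tau e_\tau$, where $e_\tau=H(X_\tau\mid X^{\tau-1},V_{\mathcal U_x^c})$. By prefix-freeness,
$$e_\tau\le H(X_\tau\mid X^{\tau-1})\le\mathbb E[\text{length of }X_\tau].$$
Hence the slots of Master node $m$ contribute at most $l_m$, and the edge slots contribute at most $l_{\rm E}$.

If $\lambda_m\le x$, every value that Master node $m$ has satisfies $\omega_v\le\lambda_m\le x$, and so lies outside $\mathcal U_x$. Each string it sends is then determined by the conditioning, and its slots contribute zero.

It remains to prove the second bound on the edge slots. Fix an edge node $k$, and put $\mathcal A=\mathcal Z_k\setminus\mathcal U_x$ and $\mathcal A'=\mathcal Z_k\cap\mathcal U_x$. In a slot of node $k$, the string $X_\tau$ is a function of $X^{\tau-1}$, $V_{\mathcal A}$ and $V_{\mathcal A'}$. Therefore
$$e_\tau\le H(X_\tau\mid X^{\tau-1},V_{\mathcal A})=I(X_\tau;V_{\mathcal A'}\mid X^{\tau-1},V_{\mathcal A}).$$
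Sum over the slots of node $k$, and add the corresponding nonnegative mutual informations for all other slots. This gives
$$\sum_{\tau\text{ a slot of }k}e_\tau\le I(X;V_{\mathcal A'}\mid V_{\mathcal A})=\sum_{v\in\mathcal A'}h_{v,k}.$$
The equality is the chain rule, because every element of $\mathcal A$ precedes every element of $\mathcal A'$ in the order $\prec$. Summing over $k$ completes the proof. ∎

### C. The weighted bound

*Proof of Theorem 2.* Lemmas 2 and 3 give
$$\sum_{v:\,\omega_v>x}\frac{d_vT+h_v}{\ell_v}\le\sum_{m:\,\lambda_m>x}l_m+\begin{cases}l_{\rm E},&0\le x<1,\\[2pt]\sum_{v:\,\omega_v>x}h_v,&x\ge1.\end{cases}$$
Integrating over $x\in[0,\infty)$ and rearranging, we obtain
$$l_{\rm E}+\sum_m\lambda_ml_m\ge T\sum_{v:\,d_v\ge1}\frac{d_v\omega_v}{\ell_v}+\sum_{v:\,d_v\ge1}h_v\Big(\frac{\omega_v}{\ell_v}-(\omega_v-1)^+\Big).$$
Every term of the last sum is nonnegative. If no edge node has $v$, then $h_v=0$. Otherwise $\omega_v\le\ell_v/(\ell_v-1)$, which is equivalent to $\omega_v-1\le\omega_v/\ell_v$. Dropping this sum and dividing by $QNT$ gives (6). ∎

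**Remark 4.** Suppose that each edge node may fail with probability at most $\varepsilon\le1/2$ on uniform intermediate values. By Fano's inequality, the term $T$ in the second case of Lemma 2 is replaced by at least $(1-\varepsilon)T-H_2(\varepsilon)$, where $H_2$ is the binary entropy. No other step uses decodability. Thus (6) holds with its right side multiplied by $1-\varepsilon-H_2(\varepsilon)/T$.

### D. The outer bound on the load region

*Converse proof of Theorem 1.* Let $\mathcal R(r)$ be the set described by (3)–(5). Consider a scheme with the symmetric assignment, computation load $\tilde r$ and load vector $\tilde R$.

Fix positive weights $\lambda_m$. Label each file by a Master node of smallest weight among those that map it, or by $0$ if there is none. Let $a_{m,j}$ be the fraction of files that have label $m$ and are mapped by exactly $j$ edge nodes. This array satisfies (3) with $\tilde r$ in place of $r$.

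By (1), such a file contributes $L_1(j)/N$ to the right side of (6) if $m=0$, and $\Phi_{\lambda_m}(j)/N$ if $m\ge1$. By (6) and (7),
$$\tilde R_{\rm E}+\sum_m\lambda_m\tilde R_m\ \ge\ W_\lambda(a)\ \ge\ \min_{R\in\mathcal R(\tilde r)}\Big(R_{\rm E}+\sum_m\lambda_mR_m\Big).\tag{18}$$

The set $\mathcal R(\tilde r)$ is the sum of a nonempty compact convex set and the nonnegative orthant. If $\tilde R$ were outside it, a linear functional with nonnegative coefficients would strictly separate the two. By compactness, the separation would persist after a small perturbation making all coefficients positive. Scaling the coefficient of $R_{\rm E}$ to $1$ would then contradict (18). Hence $\tilde R\in\mathcal R(\tilde r)$.

Finally, let $R\in\mathcal R^*$, and take schemes as in Definition 4 with $\epsilon\to0$. Each has an allocation satisfying (5) for its own loads. All entries of these allocations lie in $[0,1]$, so a subsequence converges. Its limit satisfies (3)–(5) for $r$ and $R$. Therefore $\mathcal R^*\subseteq\mathcal R(r)$. ∎
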